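# Noise features guide spindly networks to every sparse Boolean target

Claude

*Autonomous unpublished manuscript*

## Abstract

When each weight of a linear neuron is replaced by a product of two parameters, gradient descent learns a noisy sparse linear target in dimension $d$ from $O(\log d)$ examples. A network with a fully connected input layer needs about $d$. For a non-linear target such as the parity of $k$ features, dense random weights receive almost no gradient signal, so the same speedup seems out of reach.

We show that it holds for every sparse Boolean target, under arbitrary label noise. We train a network with one hidden layer and product weights by one-pass stochastic gradient descent. The initialization is dense and Gaussian, and both layers are trained together with constant learning rates. On uniform inputs, width $d^{O(k)}$ and $O_k(\log^2 d)$ examples suffice to approach the Bayes error. If the norm of the output weights is capped, then $O_k(\log d)$ examples suffice, which is optimal in $d$. With a fully connected input layer, $\Omega_k(d/\log d)$ examples are needed at any width and depth.

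The proof shows that the irrelevant features make different hidden units train on different subsequences of the examples, and that suitable subsequences turn dense units into the sparse ones that the target requires.

---

Warmuth, Kotłowski, Jones and Amid (2024) proved that rotation invariant algorithms cannot exploit sparsity in noisy linear regression. Their bound covers gradient descent on any network whose input layer is fully connected and initialized with Gaussians. They also showed that the bound is broken by the *spindly* network, which writes each weight as a product $u_jv_j$. Their experiments suggest that a spindly input layer also helps a non-linear network ignore noise features. They close by asking whether the differences they found between algorithms on a linear neuron persist in networks with hidden layers.

There is a reason to expect that they do not. Product weights amplify the coordinates whose gradients stand out. For a parity of $k\ge2$ features, no coordinate stands out at a dense initialization until the sample size is polynomial in $d$. Accordingly, the guarantees we know for learning parities with standard networks from a dense random start all use $\Omega(d)$ examples.

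We prove that a spindly network nevertheless learns **every** noisy function of $k$ Boolean features from a number of examples logarithmic in $d$. The algorithm is stochastic gradient descent (SGD) on the hinge loss with batch size one. It uses no sparse initialization, layerwise training, thresholding, injected noise or weight decay. Plain SGD needs $O_k(\log^2d)$ examples, and capping the norm of the output weights removes one logarithm. Changing only the input layer back to a fully connected one increases the sample size exponentially.

The mechanism is a parallel search that SGD carries out by itself. A hidden unit is updated only on the examples that activate it. While the unit is dense, its weights on the noise features decide which examples those are, so different units see different subsequences of the data. Since the updates are multiplicative, a well chosen subsequence of $O_k(\log d)$ examples makes the relevant weights dominate. A random unit follows this subsequence with probability $1/\mathrm{poly}(d)$. It then saturates and stops moving, and the output layer selects it.

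The price is width $d^{O(k)}$, with a large constant in the exponent. A running time of this form is believed to be unavoidable. It is necessary for statistical query algorithms (Blum et al., 1994), and the fastest known algorithms for noisy parities take time $d^{\Theta(k)}$ (Valiant, 2015).

#### Additional related work:

For linear and logistic targets, the spindly network is analyzed by Vaškevičius et al. (2019), Warmuth et al. (2021) and Ghosh et al. (2026).

For fully connected networks, Barak et al. (2022) learn parities from $d^{O(k)}$ examples. Glasgow (2024) obtains $\tilde O(d)$ for $k=2$, and Kou et al. (2024) obtain $\tilde O(d^{k-1})$ with sign updates. Abbe et al. (2022, 2023) relate the exponent to the staircase structure of the target. Suzuki et al. (2023) reach $O(d)$ examples with exponential width and time.

Smaller sample sizes have been obtained by other means. Bach (2017) proves logarithmic bounds for the global minimizer over networks with $\ell_1$-bounded weights. Abbe et al. (2021) design networks on which SGD emulates a given learning algorithm. Chen et al. (2026) give a purpose-built gradient algorithm for sparse single-index targets.

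Closest to us, Edelman et al. (2023) trade samples for width on parities and interpret width as parallel search. Their units are sparse at initialization. Ours are all dense, and SGD has to create the sparse ones.

Running one online learner along all subsequences is a device of Ben-David et al. (2009). Our analysis of the output layer is the relative entropy argument of Kivinen and Warmuth (1997), which Amid and Warmuth (2020) carried over to product weights.

## 1 The lower bound

### 1.1 Rotation invariance and problem setup

An example is a pair $(x,y)$, where $x=(x_0,\dots,x_d)\in\{\pm1\}^{d+1}$, $x_0=1$ and $y\in\{\pm1\}$. We call a distribution a *$k$-sparse problem* if there is a set $S\subseteq\{1,\dots,d\}$ of size $k$ such that the other $d-k$ features are independent uniform signs, independent of $(x_S,y)$. These are the *noise features*.

The law of $(x_S,y)$ is arbitrary, so both the target and the label noise are unrestricted. The problem is *uniform* if $x_S$ is uniform too. The learner sees $n$ independent examples.

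Let $f^\star$ be a Bayes classifier, which we take to be a $\pm1$-valued function of $x_S$. The *error* of $f$ is its excess classification risk. It is bounded by the excess hinge risk (Zhang, 2004):

$$e(f)=P(\operatorname{sign}f(x)\ne y)-P(f^\star(x)\ne y)\le \mathcal R(f)-\mathcal R(f^\star),\qquad \mathcal R(f)=\mathbb E(1-yf(x))_+ .\tag{1}$$

An algorithm is *rotation invariant* if the law of its prediction is unchanged when one orthogonal matrix is applied to all training inputs and to the test input. SGD on a network with a fully connected, Gaussian initialized input layer has this property, whatever the later layers are (Warmuth et al., 2021).

### 1.2 Lower bound for rotation invariant algorithms

The following bound is in the spirit of Ng (2004) and Warmuth et al. (2021). We include it so that the two input layers are compared on the same distribution.

**Theorem 1.** *On any uniform $k$-sparse problem, a rotation invariant algorithm with $n$ examples misclassifies a test example with probability at least*

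$$\min\{P(y=1),P(y=-1)\}-\sqrt{kn\ln(d+1)/d}.$$

The proof is in Appendix A. On a parity, such an algorithm does no better than guessing when $n\ll d/(k\ln d)$.

No algorithm at all can learn parities from $o(k\log(d/k))$ examples. Given the inputs and its internal randomness, it has at most $2^n$ possible outputs. By Parseval's identity, each output has correlation at least $1/2$ with at most four parities.

## 2 Upper bounds

### 2.1 The spindly network and its updates

The network has $m$ hidden units with the clipped ReLU $\phi(h)=\min\{\max\{h,0\},1\}$:

$$f(x)=\sum_{i=1}^m a_i\,\phi(w_i\cdot x),\qquad w_i=u_i\odot v_i,\qquad a_i=b_ic_i .$$

All parameters are initialized independently. The entries of $u_i,v_i$ are $N(0,2\alpha)$, and $b_i,c_i$ are $N(0,2\beta)$.

Let $f_t$ be the network before step $t$. At that step SGD descends on the hinge loss of $(x_t,y_t)$, with rate $\eta_1$ for $u,v$ and rate $\eta_2$ for $b,c$. We set $\phi'=1$ on $(0,1)$ and $\phi'=0$ elsewhere.

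Put $w_i^\pm=(u_i\pm v_i)^2/4$ componentwise and $a_i^\pm=(b_i\pm c_i)^2/4$. Then $w_i=w_i^+-w_i^-$ and $a_i=a_i^+-a_i^-$. Initially all $w_{ij}^\pm/\alpha$ and $a_i^\pm/\beta$ are independent $\chi^2_1$ variables. With $h_i=w_i\cdot x_t$ and $r_t=y_t\mathbf 1\{y_tf_t(x_t)<1\}$, the SGD step is exactly

$$w_{ij}^\pm\leftarrow w_{ij}^\pm\bigl(1\pm\eta_1r_ta_i\phi'(h_i)x_{tj}\bigr)^2,\qquad a_i^\pm\leftarrow a_i^\pm\bigl(1\pm\eta_2r_t\phi(h_i)\bigr)^2.\tag{2}$$

The *mass* of the output layer is $M=\sum_i(a_i^++a_i^-)=(\|b\|^2+\|c\|^2)/2$. *Capping at $B$* means projecting $(b,c)$ onto the Euclidean ball $\{M\le B\}$ after each step.

### 2.2 Upper bound for stochastic gradient descent

Throughout, $q=k$ for uniform problems and $q=k^2$ otherwise.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds. Let $d\ge C$, $1\le k\le\ln d$ and $2\le n\le d^{\ln d}$. Let the width satisfy*

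$$\ln m\ge Cq(\ln d+k^3\ln n),$$

*and set $\alpha=d^{-0.55}$, $\beta=m^{-2}$ and $\eta_1=1/\beta$. On every $k$-sparse problem, each of the following holds with probability at least $0.95$.*

*(a) Plain SGD with $\eta_2=1/\sqrt n$ satisfies*

$$\frac1n\sum_{t=1}^ne(f_t)\le C\,3^k\,\frac{\ln m}{\sqrt n}.$$

*(b) SGD capped at $B=6\cdot3^k$, with $\eta_2=\sqrt{(\ln m)/n}$, satisfies*

$$\frac1n\sum_{t=1}^ne(f_t)\le C\,3^k\sqrt{\frac{\ln m}{n}}.$$

The left-hand side is the expected error at a uniformly random stopping time, so no oracle for early stopping is needed.

For fixed $k$ and $\varepsilon$ and large $d$, we can take $m=d^{O(q)}$. Error $\varepsilon$ is then reached with $O(9^kq^2\varepsilon^{-2}\ln^2d)$ examples in case (a), and with $O(9^kq\,\varepsilon^{-2}\ln d)$ examples in case (b).

No useful unit exists at the start. With high probability all initial weights are $O(\alpha\ln(md))$. Since $\phi$ is Lipschitz, this also bounds the correlation of every unit with every nonempty parity.

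**Proof sketch:** (full proof in Appendix E) At first the output weights are so small that $|f_t|<1$. Hence $r_t=y_t$, and the units evolve independently given the data. By Theorem 4 below, after $O(q\ln d)$ steps the layer contains saturated units that compute a basis for the functions of $x_S$. A saturated unit has $\phi'=0$ and does not move. The output layer is a multiplicative update whose regret is logarithmic in $m$, regardless of what the other units do. ∎

## 3 Trajectories of a single hidden unit

If $k$ is odd, we add one noise feature to $S$. Put $J=S\cup\{0\}$. Then $K=|J|$ is odd and $3\le K\le k+2$. Let $I$ be the set of the remaining $N=d+1-K$ features.

### 3.1 Choosing a subsequence

By (2), when $r_t=y_t$ an update multiplies the relevant weights by factors determined by $\xi=y\,x_J$. We first find a rule $\gamma$ for selecting examples under which every coordinate of $\xi$ has a drift.

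**Lemma 3.** *Let $\rho=1/(4\sqrt K)$ for uniform problems and $\rho=1/(2K)$ otherwise. There are signs $s\in\{\pm1\}^J$ and a variable $\gamma\in\{0,1\}$, determined by $\xi$ and an independent coin, such that*

$$P(\gamma=1)\ge\tfrac1{16},\qquad \mathbb E[s_j\xi_j\mid\gamma=1]\ge\rho\ \ \text{for all }j\in J,\qquad \mathbb E\bigl[|s\cdot\xi|\bigm|\gamma=1\bigr]\le1/\rho .$$

The proof is in Appendix B. The rule and its coins are used only in the analysis.

Negating the label is equivalent to negating all $c_i$, and negating feature $j$ is equivalent to negating all $u_{ij}$. Neither changes the law of the initialization. We may therefore assume from now on that $s=(1,\dots,1)$.

### 3.2 The probability of following it

A *free unit* is a single hidden unit updated by (2) with $r_t=y_t$.

**Theorem 4.** *There are absolute constants $C_1,c_1>0$ such that the following holds. Let $d\ge C_1$, $k\le\ln d$, $\alpha=d^{-0.55}$, $\eta_1=1/\beta$, $\eta_2\le c_1k^{-5}$ and $1\le\Gamma\le\ln^2d$.*

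*There are a stopping time $T$ and an event of probability at least $0.98$, determined by the first $T$ examples and coins, with two properties. On this event $T\le C_1q\ln d$. Also on this event, for every $\omega\in[0,\infty)^J$ with $\|\omega\|_1\le2K\Gamma$, a free unit after $T$ steps satisfies*

$$\|w_J-\omega\|_1\le\Gamma/5,\qquad\|w_I\|_2\le C_1,\qquad a^+,a^-\ge\beta/2\tag{3}$$

*with probability at least $\exp\bigl(-C_1q(\ln d+k^3\Gamma^2)\bigr)$ over its initialization.*

**Proof sketch:** (full proof in Appendix D) Suppose the unit has $\eta_1a\approx\kappa=\rho/100$ and is active exactly when $\gamma_t=1$. Its relevant weights then grow at exponential rate about $\kappa\rho$. The norm of its noise weights grows only at rate about $\kappa^2$. After $O(\kappa^{-2}\ln d)$ steps, the relevant weights have overtaken the others.

It remains to force the $T$ pre-activations to have the right signs and sizes. Given the earlier ones, each is an affine function of the initial noise weights, and these functions are nearly orthogonal. Each therefore costs a constant factor in probability while the noise weights dominate. The last steps, when the relevant weights have become large, account for the term $k^3\Gamma^2$. ∎

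## 4 Open problems

Our proof uses independent noise features, and it freezes units by saturation, which needs discrete relevant features. We do not know whether the result extends to correlated or continuous features, or to the unclipped ReLU. We also do not know whether plain SGD needs the second logarithm, or whether the rate $1/\sqrt n$ can be improved to the rate $1/n$ of the linear case. Finally, what is the smallest exponent of $d$ in the width at which a spindly network learns parities from logarithmically many examples?

## Appendix A. Proof of the lower bound Theorem 1

Let $X$ be the matrix of training inputs, let $(x,y)$ be the test example, and put $Z=Xx$. All inputs have the same norm. So two test inputs with the same $Z$ are mapped to each other by an orthogonal matrix that fixes the rows of $X$. Given the training set, the law of the predicted label $\hat y$ therefore depends on $x$ only through $Z$.

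The training set is independent of $x$, and $y$ depends on $x$ only through $x_S$. By data processing, the mutual information satisfies $\mathrm I(\hat y;y)\le \mathrm I(Z;x_S\mid X)$.

Take $\lfloor d/k\rfloor$ disjoint blocks $S_l$ of $k$ features. They are independent, so

$$\sum_l\mathrm I(Z;x_{S_l}\mid X)\le \mathrm H(Z\mid X)\le n\ln(d+1).$$

By symmetry every term equals $\mathrm I(Z;x_S\mid X)$. Hence $\mathrm I(\hat y;y)\le2kn\ln(d+1)/d$.

If $\hat y$ and $y$ were independent, they would differ with probability at least $\min\{P(y=1),P(y=-1)\}$. Pinsker's inequality completes the proof. ∎

## Appendix B. Proof of Lemma 3

It suffices to prove the second claim with $\mathbb E[\gamma s_j\xi_j]$ in place of the conditional expectation.

**Uniform problems.** Choose $s$ with $s_j\mathbb E\xi_j\ge0$ for all $j$. Put $\gamma=(1+\operatorname{sign}(s\cdot\xi))/2$. There are no ties, since $K$ is odd.

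An even function of $\xi$ has the same mean as under the uniform law on $\{\pm1\}^J$. Thus $\mathbb E(s\cdot\xi)^2=K$ and $\mathbb E(s\cdot\xi)^4\le3K^2$. Hölder's inequality gives $\mathbb E|s\cdot\xi|\ge\sqrt{K/3}$. By symmetry,

$$\mathbb E[\gamma s_j\xi_j]\ge\tfrac12\mathbb E[\operatorname{sign}(s\cdot\xi)s_j\xi_j]=\frac{\mathbb E|s\cdot\xi|}{2K}\ge\rho .$$

Summing over $j$ and using Cauchy–Schwarz gives $\sqrt K/4\le\sqrt{K\,P(\gamma=1)}$, which is the first claim. Finally, $\mathbb E[|s\cdot\xi|\mid\gamma=1]\le\sqrt{K/P(\gamma=1)}\le1/\rho$.

**General problems.** We use the argument of Bang (1951). Let $s$ maximize $\mathbb E(s\cdot\xi)^2/K+2\mathbb E(s\cdot\xi)$. Set $P(\gamma=1\mid\xi)=(1+s\cdot\xi/K)/2$.

Flipping $s_j$ does not increase the objective. This gives $\mathbb E[s_j\xi_j(1+s\cdot\xi/K)]\ge1/K$, that is, $\mathbb E[\gamma s_j\xi_j]\ge\rho$. Comparing $s$ with $-s$ gives $\mathbb E(s\cdot\xi)\ge0$, so $P(\gamma=1)\ge1/2$. Lastly, $|s\cdot\xi|\le K\le1/\rho$. ∎

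## Appendix C. Two lemmas on densities

From here on, $c$ and the constants in $O(\cdot)$ are absolute. For a density $\varrho$ and a matrix $A$ with $T$ independent rows, define

$$\varrho_A(z)=\det(AA^\top)^{-1/2}\int_{\{A\epsilon=z\}}\varrho .$$

This is the density of $A\epsilon$ when $\epsilon\sim\varrho$. The same formula applies when the rows are chosen adaptively.

**Lemma 5.** *Let $\epsilon\sim\varrho$, and let $h_t=o_t+A_t\cdot\epsilon$ for $t\le T$, where $o_t$ and the row $A_t$ are Borel functions of $h_1,\dots,h_{t-1}$. If $A(h)$ has rank $T$ on a Borel set $E$, then*

$$P(h\in E)=\int_E\varrho_{A(h)}(h-o(h))\,dh .$$

**Proof.** The vectors $\epsilon$ that produce given values $h_1,\dots,h_{t-1}$ form an affine subspace $W_{t-1}$. On it, $o_t$ and $A_t$ are constant. As $h_t$ varies, the subspaces $W_t$ are parallel slices of $W_{t-1}$.

By Fubini's theorem, Lebesgue measure on $W_{t-1}$ is $dh_t/\|A_t^\perp\|$ times Lebesgue measure on $W_t$. Here $A_t^\perp$ is the component of $A_t$ orthogonal to the earlier rows. Apply this for $t=1,\dots,T$, and use $\prod_t\|A_t^\perp\|=\det(AA^\top)^{1/2}$. ∎

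**Lemma 6.** *Let $\varrho$ be a product of copies of the density $\varrho_1(\epsilon)=\cos^2(\pi\epsilon/2)$ on $[-1,1]$. Suppose the eigenvalues of $AA^\top$ lie in $[1/2,6]$ and $\|\Delta\|_\infty\le1/4$. Then*

$$\varrho_A(A\Delta)\ge e^{-O(T+\|\Delta\|^2)}.$$

**Proof.** The functions $g_j(\epsilon)=\sqrt{\varrho_1(\Delta_j+\epsilon)\varrho_1(\Delta_j-\epsilon)}$ are even and log-concave. Since $\|(\sqrt{\varrho_1})'\|_2^2=\pi^2/4$,

$$\int g_j=1-\tfrac12\bigl\|\sqrt{\varrho_1}(\cdot+\Delta_j)-\sqrt{\varrho_1}(\cdot-\Delta_j)\bigr\|_2^2\ge1-\tfrac{\pi^2}2\Delta_j^2\ge e^{-10\Delta_j^2}.$$

Let $g$ be the normalized product of the $g_j$. The kernel of $A$ is symmetric about zero. The inequality of arithmetic and geometric means therefore gives $\varrho_A(A\Delta)\ge e^{-10\|\Delta\|^2}g_A(0)$.

Marginals of log-concave functions are log-concave (Prékopa, 1973). So the even function $g_A$ is largest at zero. Under $g$ we have $\mathbb E\|A\epsilon\|^2\le6T$. Half of the mass of $g_A$ thus lies in the ball of radius $\sqrt{12T}$, whose volume is at most $(24\pi e)^{T/2}$. Hence $g_A(0)\ge\frac12(24\pi e)^{-T/2}$. ∎

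## Appendix D. Proof of Theorem 4

Put

$$\kappa=\frac\rho{100},\qquad\delta=\frac1{100K},\qquad\Lambda=1+6\kappa^2+\kappa^4,\qquad\nu_i=\alpha\sqrt N\Lambda^{i/2},\qquad L=q(\ln d+k^3\Gamma^2).$$

The number $\nu_i$ will be the scale of $\|w_I\|_2$ after $i$ updates. Note that $\kappa^{-2}=O(q)$, and that $L$ is at most polylogarithmic in $d$.

Let $\ell$ be the largest integer with $\nu_\ell\le1/2$. We have $5\kappa^2\le\ln\Lambda\le7\kappa^2$ and $d/2\le N\le d$. For large $d$ it follows that

$$\nu_\ell\ge\tfrac14,\qquad\Lambda^\ell\le d^{0.1},\qquad\frac{\ln d}{100\kappa^2}\le\ell\le\frac{\ln d}{50\kappa^2},\qquad\sum_{i'\le i}\nu_{i'}\le\frac{\nu_i}{\kappa^2}.\tag{4}$$

**The planned trajectory.** Apply the rule of Lemma 3 to each example. Call step $t$ *open* if $\gamma_t=1$. Let $T$ be the $\ell$-th open step, and let $i(t)$ be the number of open steps before $t$.

The values $\zeta_1,\dots,\zeta_\ell$ of $\xi$ at the open steps are i.i.d. and independent of the waiting times. The waiting times have mean at most 16. For $j\in J$ define

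$$G_j^\pm(i)=\prod_{i'\le i}(1\pm\kappa\zeta_{i'j})^2 .$$

With probability at least $0.99$, all of the following hold:

1. $T=O(\ell)$ and $\sum_j\ln G_j^+(\ell)=O(\ell)$.
2. $G_j^+(\ell)\ge d$ and $\max_{i\le\ell}G_j^-(i)\le d^{1/4}$ for every $j\in J$.
3. $\displaystyle\sum_{t\le T}\sum_{j\in J}\Bigl(\frac{G_j^+(i(t))}{G_j^+(\ell)\,\nu_{i(t)}}\Bigr)^2=O(K/\kappa^2)$.

Item 1 follows from Markov's inequality. Indeed, $\mathbb ET\le16\ell$. The sum of logarithms is at most $2\kappa\sum_i|s\cdot\zeta_i|$, which has mean at most $\ell$.

For the other two items, $\mathbb E\zeta_{ij}\ge100\kappa$ gives

$$\mathbb E(1-\kappa\zeta_{ij})^4\le\Lambda-400\kappa^2\le e^{-393\kappa^2},\qquad \mathbb E(1+\kappa\zeta_{ij})^{-4}=\frac{\mathbb E(1-\kappa\zeta_{ij})^4}{(1-\kappa^2)^4}\le e^{-388\kappa^2}.$$

By (4), $P(G_j^+(\ell)<d)\le d^2e^{-388\kappa^2\ell}\le1/d$. The sequence $G_j^-(i)^2$ is a supermartingale, so it ever exceeds $d^{1/2}$ with probability at most $d^{-1/2}$. This proves item 2. The sum in item 3 has mean at most $16K\nu_\ell^{-2}\sum_{i\ge1}(\Lambda e^{-388\kappa^2})^i=O(K/\kappa^2)$, so Markov's inequality applies again.

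Fix the relevant features, labels and coins so that items 1–3 hold. The features in $I$ remain independent uniform signs.

We want the pre-activation at step $t$ to equal $\nu_{i(t)}h_t$, with $h$ in the box

$$\mathcal H=\{h\in\mathbb R^T:\ h_t\in(1,2)\text{ at open steps},\ h_t\in(-2,-1)\text{ at the others}\}.$$

This box has volume one. Along such a path, $\phi'=1$ at the open steps, and no parameter moves at the other steps.

**The output weight.** Require that initially

$$a^-\in[\beta,2\beta],\qquad \eta_1a\in[\kappa,\kappa+\delta/\ell].\tag{5}$$

The $\chi_1^2$ density is bounded below on $(0,4]$, so this has probability at least $c\delta/\ell$.

Along a path $h\in\mathcal H$, let $\kappa_i$ be the value of $\eta_1a$ used at the $i$-th open step. It is determined by the initial $a^\pm$, the labels and the earlier entries of $h$.

By (2) and (4), the relative change of $a^\pm$ during the first $i$ open steps is $O(\eta_2\nu_i/\kappa^2)$. We have $\eta_2\le c_1k^{-5}$ and $\kappa^{-4}=O(k^4)$. If $c_1$ is small enough, then $a^\pm\ge\beta/2$ throughout, and

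$$\sum_{i\le\ell}|\kappa_i-\kappa|\le\delta+O(\eta_2/\kappa^4)\le2\delta .\tag{6}$$

**The relevant weights.** Require that initially

$$w_j^+G_j^+(\ell)\in[\omega_j,\omega_j+\delta\Gamma],\qquad w_j^-\le\alpha\qquad\text{for all }j\in J.\tag{7}$$

By item 2, the interval for $w_j^+/\alpha$ lies in $[0,1]$ when $d$ is large. By item 1, the event (7) therefore has probability at least

$$\prod_{j\in J}\frac{c\,\delta\Gamma}{\alpha G_j^+(\ell)}\ge\prod_{j\in J}\frac1{G_j^+(\ell)}\ge e^{-O(\ell)}.$$

Along any $h\in\mathcal H$, (6) shows that the actual multipliers of $w_j^\pm$ differ from $G_j^\pm(i)$ by factors in $[e^{-6\delta},e^{6\delta}]$. After $T$ steps, therefore,

$$\|w_J-\omega\|_1\le7\delta\|\omega\|_1+2K\delta\Gamma+2K\alpha d^{1/4}\le0.16\,\Gamma+o(1)\le\Gamma/5 .$$

Let $\mu_t$ be the contribution of $w_J$ to $h_t$. Cauchy–Schwarz and items 2 and 3 give

$$\|\mu\|^2=O(K^2\Gamma^2\cdot K/\kappa^2)+O(TK^2d^{1/2}/N)=O(L).\tag{8}$$

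**The noise weights.** For $j\in I$, use polar coordinates to write the initial values as

$$w_j^\pm=\alpha R_j(1\pm\epsilon_j).$$

Here $R_j$ is exponential with mean one. The variable $\epsilon_j$ is independent of $R_j$ and has the arcsine density on $[-1,1]$.

That density is at least $1/\pi\ge\varrho_1/\pi$. So we may generate the $\epsilon_j$ by *marking* each $j$ independently with probability $1/\pi$. If $j$ is marked, we draw $\epsilon_j$ from $\varrho_1$. Otherwise we draw it from the normalized remainder of the density. Let $\mathcal Z$ consist of all $R_j$, the marks and the unmarked $\epsilon_j$.

Along $h\in\mathcal H$, the multiplier of $w_j^\pm$ before step $t$ is

$$P_{tj}^\pm=\prod_{i\le i(t)}(1\pm\kappa_iy_{t_i}x_{t_ij})^2,$$

where $t_i$ is the $i$-th open step. The unit follows the path $h$ exactly when, for all $t\le T$,

$$h_t=\mu_t+o_t+\sum_{j\text{ marked}}A_{tj}\epsilon_j,\tag{9}$$

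where

$$A_{tj}=\frac{\alpha R_jx_{tj}(P_{tj}^++P_{tj}^-)}{\nu_{i(t)}},\qquad o_t=\sum_{j\in I}\frac{\alpha R_jx_{tj}(P_{tj}^+-P_{tj}^-)}{\nu_{i(t)}}+\sum_{j\text{ unmarked}}A_{tj}\epsilon_j .$$

These coefficients depend on $h$ only through $h_1,\dots,h_{t-1}$. Let $A$ denote the matrix of marked columns.

Call a choice of $h$, initial $a^\pm$, $\mathcal Z$ and noise features *regular* if:

- the eigenvalues of $AA^\top$ lie in $[1/2,6]$;
- all $|A_{tj}|\le d^{-0.1}$;
- $\|o\|^2\le C_2T$;
- $\sum_{j\in I}4\alpha^2R_j^2(P_{T+1,j}^++P_{T+1,j}^-)^2\le C_2$.

Here $C_2$ is a large absolute constant. The last condition implies $\|w_I\|_2^2\le C_2$ after $T$ steps, whatever the $\epsilon_j$ are. Regularity does not involve $\omega$ or the relevant weights.

Now fix $h\in\mathcal H$ and $a^\pm$ satisfying (5), so that the $\kappa_i$ are constants. Over the randomness of $\mathcal Z$ and the noise features, different $j$ are independent. For a uniform sign $x$,

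$$\mathbb E(1+\kappa_ix)^4=1+6\kappa_i^2+\kappa_i^4,\qquad \mathbb E(1+\kappa_ix)^8\le1+30\kappa_i^2\le\bigl(\mathbb E(1+\kappa_ix)^4\bigr)^5 .$$

Together with (6), this gives

$$\tfrac12\Lambda^{i(t)}\le\mathbb E(P_{tj}^\pm)^2\le2\Lambda^{i(t)},\qquad\mathbb E(P_{tj}^\pm)^4\le32\Lambda^{5i(t)}.$$

The sign $x_{tj}$ is independent of $P_{tj}^\pm$ and of all earlier rows. So $\mathbb EAA^\top$ is diagonal, with entries in $[2/\pi,16/\pi]$. For the same reason $\mathbb Eo_t^2=O(1)$. The sum in the last condition has mean $O(\nu_\ell^2)=O(1)$.

By (4), $\mathbb EA_{tj}^4=O(\Lambda^{3\ell}/N^2)=O(d^{-1.7})$. Hence

$$\mathbb E\|AA^\top-\mathbb EAA^\top\|_F^2=O(T^2d^{-0.7}),\qquad P\bigl(\max_{t,j}|A_{tj}|>d^{-0.1}\bigr)=O(Td^{-0.3}).$$

For large $C_2$ and $d$, regularity thus fails with probability at most $1/200$.

Average this bound over a uniform $h\in\mathcal H$ and over $a^\pm$ conditioned on (5), and apply Markov's inequality. With probability at least $0.99$, the noise features are such that

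$$P_{h,a^\pm,\mathcal Z}(\text{regular})\ge\tfrac12 .\tag{10}$$

Items 1–3 and (10) define the event in the theorem. Fix data in this event.

**The probability of the trajectory.** Fix initial values satisfying (5) and (7), and fix $\mathcal Z$. Only the marked $\epsilon_j$ remain random.

For a regular $h$, put $z=h-\mu-o$ and $\Delta=A^\top(AA^\top)^{-1}z$. By (8) and $T=O(L)$, we have $\|z\|^2=O(L)$. Therefore, for large $d$,

$$\|\Delta\|^2\le2\|z\|^2=O(L),\qquad\|\Delta\|_\infty\le2\sqrt T\,d^{-0.1}\|z\|\le\tfrac14 .$$

Lemma 6 gives $\varrho_A(z)\ge e^{-O(L)}$.

Apply Lemma 5 to (9), extending the coefficients arbitrarily to paths outside $\mathcal H$. The unit follows a regular path with probability at least $e^{-O(L)}$ times the volume of the regular paths. By (10), this volume is at least $1/2$ on average.

Every such path ends in (3). Multiplying by the probabilities of (5) and (7), we find that (3) holds with probability at least

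$$\frac{c\delta}{\ell}\cdot e^{-O(\ell)}\cdot\tfrac12e^{-O(L)}=e^{-O(L)}.\qquad∎$$

## Appendix E. Upper bound for the spindly network: Proof of Theorem 2

Write $\eta=\eta_2$ and $B=6\cdot3^k$. Since $e(f)\le1$, we may assume that the claimed bound is below one. For large $C$ this implies

$$\eta\le\min\{\tfrac12,c_1k^{-5}\},\qquad n\ge\max\{9^k,\ln m\}.$$

Choose $\Gamma=C_3\sqrt{\ln n}$, with an absolute constant $C_3$ so large that

$$\Gamma\ge10,\qquad 2^{k+2}\exp\bigl(-\Gamma^2/(50C_1^2)\bigr)\le\frac1{100n}.\tag{11}$$

Since $\ln n\le\ln^2d$, we have $\Gamma\le\ln^2d$ for large $d$. So Theorem 4 applies.

**A basis of threshold functions.** For $Q\subseteq S$ define $\omega^Q\in[0,\infty)^J$ by

$$\omega^Q\cdot x_J=\Gamma\Bigl(\max\{|Q|,1\}-\tfrac12+\sum_{j\in Q}x_j\Bigr),\qquad F_Q(x)=\mathbf 1\{\omega^Q\cdot x_J>0\}.$$

Then $\|\omega^Q\|_1\le2K\Gamma$, and $|\omega^Q\cdot x_J|\ge\Gamma/2$ for all $x$. Also $F_\emptyset=1$, and $1-F_Q=\prod_{j\in Q}(1-x_j)/2$ for nonempty $Q$.

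Expand $f^\star$ in these monomials. By inclusion–exclusion, the coefficient of the monomial $Q$ is at most $2^{|Q|}$ in absolute value. Since $|S|\le k+1$, we obtain

$$f^\star=\sum_Q\theta_QF_Q,\qquad\sum_Q|\theta_Q|\le2\cdot3^{k+1}=B .$$

**The first $T$ steps.** On the event of Theorem 4 we have $T\le C_1q\ln d$. For large $C$, this gives $4^T<\sqrt m$ and $T\le\ln m\le n$.

The initial mass has mean $2/m$. So it is at most $m^{-1/2}$, except with probability $2m^{-1/2}$. Each step multiplies the mass by at most four, so it stays below one through step $T$. In this period $|f_t|<1$, $r_t=y_t$, and the cap is inactive. The hidden units therefore coincide with free units.

Given the data, the free units are independent. For large $C$, each satisfies (3) with $\omega=\omega^Q$ with probability at least $m^{-1/2}$. The probability that some $Q$ has no such unit is at most $2^{k+1}e^{-\sqrt m}$.

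Altogether, with probability at least $0.97$, after step $T$ the mass is below one and every $Q$ has a unit $w^Q$ satisfying (3). Choose one for each $Q$. These units are distinct, since the vectors $\omega^Q$ are at $\ell_1$-distance at least $\Gamma$ from each other. We condition on this history. The later examples are independent of it.

**The chosen units stay in place.** Call $x$ *bad* if $|w_I^Q\cdot x_I|>\Gamma/5$ for some $Q$. By Hoeffding's inequality and (11), this has probability at most $1/(100n)$.

If $x$ is not bad, then $w^Q\cdot x$ has the sign of $\omega^Q\cdot x_J$ and absolute value at least $\Gamma/10\ge1$. So $\phi(w^Q\cdot x)=F_Q(x)$ and $\phi'(w^Q\cdot x)=0$.

Let $\tau$ be the first step after $T$ with a bad input. Then $P(\tau\le n)\le0.01$. On $\{\tau\ge t\}$, the chosen units have not moved before step $t$. The fixed function $f^\circ(x)=\sum_Q\theta_Q\phi(w^Q\cdot x)$ agrees with $f^\star$ on inputs that are not bad, so

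$$\mathcal R(f^\circ)\le\mathcal R(f^\star)+B/(50n).$$

**The regret of the output layer.** List the $2m$ numbers $a_i^\pm$ as $p_l$. Let $z_l=\pm\phi(w_i\cdot x_t)$ be the corresponding features, so that $f_t(x_t)=\sum_lp_lz_l$.

Define $\vartheta_l\ge0$ by placing $|\theta_Q|$ on the component of unit $w^Q$ whose sign is that of $\theta_Q$, and zero elsewhere. Then $\sum_l\vartheta_l\le B$. On $\{\tau\ge t\}$ we have $f^\circ(x_t)=\sum_l\vartheta_lz_l$. Consider the potential

$$D=\sum_l\Bigl(p_l-\vartheta_l+\vartheta_l\ln\frac{\vartheta_l}{p_l}\Bigr)\ge0 .$$

By (3), $D_{T+1}\le1+B\ln(2Bm^2)=O(B\ln m)$. Each summand is at least $p_l/2-\vartheta_l\ln2$, so $M\le2D+2B$.

The update (2) is $p_l\leftarrow p_l(1+\eta r_tz_l)^2$. We use $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$. On $\{\tau\ge t\}$ this gives

$$D_{t+1}-D_t\le2\eta r_t\bigl(f_t(x_t)-f^\circ(x_t)\bigr)+\eta^2(M_t+2B).$$

Capping a mass $M>B$ changes $D$ by at most $B-M+B\ln(M/B)\le0$. So the inequality also holds in case (b).

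By convexity, $r_t(f_t(x_t)-f^\circ(x_t))$ is at most the hinge loss of $f^\circ$ minus that of $f_t$ on example $t$. Put

$$\bar D_t=\mathbb E[D_t\mathbf 1\{\tau\ge t\}],\qquad E_t=\mathbb E\bigl[(\mathcal R(f_t)-\mathcal R(f^\star))\mathbf 1\{\tau\ge t\}\bigr]\ge0 .$$

The event $\{\tau\ge t\}$ is determined before step $t$, and $D\ge0$. Taking expectations therefore gives

$$\bar D_{t+1}\le\bar D_t-2\eta E_t+\frac Bn+\eta^2\,\mathbb E\bigl[(M_t+2B)\mathbf 1\{\tau\ge t\}\bigr].$$

In case (a), $\eta^2=1/n$ and $M_t\le2D_t+2B$. Hence $\bar D_{t+1}\le(1+2/n)\bar D_t-2\eta E_t+5B/n$, which yields

$$2\eta\sum_{t=T+1}^nE_t\le e^2(D_{T+1}+5B)=O(B\ln m).$$

In case (b), $\eta^2n=\ln m$ and $M_t\le B$. Hence

$$2\eta\sum_{t=T+1}^nE_t\le D_{T+1}+B+3B\ln m=O(B\ln m).$$

**Bounding the error.** Apply Markov's inequality with failure probability $0.01$, and discard the event $\tau\le n$. Use (1) for the steps after $T$, and $e(f_t)\le1$ for the first $T$ steps. With total probability at least $0.95$,

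$$\frac1n\sum_{t=1}^ne(f_t)\le\frac Tn+O\Bigl(\frac{B\ln m}{\eta n}\Bigr)=O\Bigl(\frac{3^k\ln m}{\eta n}\Bigr).$$

Substituting the two values of $\eta$ proves (a) and (b). ∎
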